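# Safe Semi-Supervised Interpolation Can Reverse the Asymmetry Between Cause and Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence of cause and mechanism suggests that unlabelled data help to predict a cause from its effect, but not an effect from its cause. Janzing and Schölkopf (2015) confirmed this for two one-parameter families of methods that interpolate a monotone function. They postulated that the density of the cause is uncorrelated with either the slope or the log slope of the mechanism. We determine how far their conclusion extends to arbitrary deterministic learners, for their weighted squared loss, a known input density and bi-Lipschitz mechanisms.

Call a learner *safe* if, for every mechanism obeying the postulate, its total loss is almost surely at most that of linear interpolation. For every postulate that confines finitely many integrals of functions of input and slope to a convex set, we find the exact minimax gain over linear interpolation and characterize the samples on which a safe learner can gain. Under the log-slope postulate alone, no safe learner gains in causal direction. Under the slope postulate the asymmetry is reversed: an explicit safe causal method gains on almost every sample on which a safe anticausal learner does. For some smooth cause-effect pairs, with probability 99%, it removes 99% of the loss, while no safe anticausal learner removes more than 1%.

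**Keywords:** semi-supervised learning, safe learning, independence of cause and mechanism, minimax lower bounds, causality

## 1. Introduction

Semi-supervised learning (SSL) uses the distribution $P_X$ of the inputs, together with labelled examples, to predict $Y$ from $X$. Schölkopf et al. (2012) proposed that its success depends on the causal direction. If $X$ causes $Y$, then $P_X$ and the mechanism $P_{Y|X}$ should be unrelated, so that unlabelled inputs are worthless. If $Y$ causes $X$, then $P_X$ carries an imprint of the mechanism. This view has since been extended to mixtures of causal and anticausal features (von Kügelgen et al., 2020) and supported by rates for parametric models (Wu et al., 2024).

Janzing and Schölkopf (2015) turned the proposal into a theorem for the following **interpolation problem**: *An unknown increasing bijection $f$ of $[0,1]$ is evaluated at inputs drawn from a known density. Each value has to be predicted from the preceding ones, and the losses are summed.*

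Building on Information-Geometric Causal Inference (Daniušis et al., 2010; Janzing et al., 2012), they postulate that the density of the cause is uncorrelated with the slope, or with the log slope, of the mechanism. They then correct linear interpolation by a density-dependent term of fixed strength $s$. In causal direction no $s$ helps, while in anticausal direction every sufficiently small $s>0$ does.

This leaves two questions. The negative result concerns particular methods, so could another method succeed in causal direction? In the positive result, the meaning of 'sufficiently small' depends on the unknown $f$, and a data-driven choice of $s$ is offered only as a heuristic. Can a learner obtain the anticausal improvement without risking a higher loss?

We answer both questions for the first of their two loss functions, a weighted squared error. We consider all deterministic learners that are *safe*, that is, almost surely no worse than linear interpolation on every bi-Lipschitz mechanism obeying the postulate. Let $p_C$ be the density of the cause, and let $g_n$ interpolate the mechanism linearly at the first $n$ sample points. Up to null sets, a safe learner can gain on a sample exactly when the following holds for some $n$:

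| Postulate | Causal direction | Anticausal direction |
|---|---|---|
| slope | $\mathrm{Cov}[g_n',p_C]\neq0$ | $\mathrm{Cov}[g_n',p_C]>0$ |
| log slope | never | $\mathrm{Cov}[\log g_n',p_C]>0$ |

The two postulates therefore have opposite consequences, and an example shows that the reversal in the first row can affect almost the entire loss. The table follows from a theorem on general integral constraints, which also gives the exact minimax gain and a sample-wise guarantee with an optimal constant.

Safe SSL has been studied for one-shot prediction. Krijthe and Loog (2017) and Li et al. (2017) obtain safe methods by projecting a supervised solution onto a convex set, and we borrow this idea. Krijthe and Loog (2018) show, for margin-based losses, that safe improvement hinges on whether the supervised solution already lies in a certain constraint set. Such one-shot lower bounds do not carry over to a sequential game, because a learner facing a mixture of targets may identify the true one from the first label. Our main technical step is an adversary that prevents this while meeting the postulate exactly and having no control over the inputs.

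Section 2 rewrites the postulates as constraints on the target, and Section 3 describes the game. Section 4 contains the causal method, the general theorem and the example. Three longer proofs are in the appendices.

## 2. Independence Postulates as Constraints on the Target

Let $\mathcal F$ be the set of increasing bi-Lipschitz bijections of $[0,1]$. Janzing and Schölkopf work with diffeomorphisms, but note that differentiability almost everywhere suffices. Our lower bounds use the larger set $\mathcal F$. All densities are bounded above and away from zero. Inner products, norms and covariances refer to Lebesgue measure on $[0,1]$, so that $\mathrm{Cov}[a,b]=\int ab-\int a\int b$.

Let the cause $C$ have density $p_C$, and let the effect be $E=g(C)$ with $g\in\mathcal F$.

**Independence Assumption 1 (slope)** $\mathrm{Cov}[g',p_C]=0$.

**Independence Assumption 2 (log slope)** $\mathrm{Cov}[\log g',p_C]=0$.

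We write $p$ for the input density and $f$ for the target. In causal direction $(p,f)=(p_C,g)$. In anticausal direction $(p,f)=(p_E,g^{-1})$, and a change of variables gives

$$\mathrm{Cov}[g',p_C]=\int \frac{p}{f'}-1,\qquad \mathrm{Cov}[\log g',p_C]=\int (f'-p)\log f'. \tag{1}$$

A learner who knows $p$, the direction and the postulate thus knows that $f$ lies in one of the following subsets of $\mathcal F$:

$$\begin{aligned}
\mathcal K_1^{c}&=\{f:\mathrm{Cov}[f',p]=0\},& \mathcal K_1^{a}&=\{f:\textstyle\int p/f'=1\},\\
\mathcal K_2^{c}&=\{f:\mathrm{Cov}[\log f',p]=0\},& \mathcal K_2^{a}&=\{f:\textstyle\int (f'-p)\log f'=0\}.
\end{aligned}$$

**Definition 1 (integral class)** *An integral class is a nonempty set*

$$\mathcal K=\Big\{f\in\mathcal F:\int_0^1\Phi(x,f'(x))\,dx\in B\Big\},$$

*where $B\subset\mathbb R^d$ is convex and $\Phi:[0,1]\times(0,\infty)\to\mathbb R^d$ is Borel and bounded on compact sets.*

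The class itself need not be convex. The definition covers the four classes above, their intersections, approximate postulates and bounds on $\mathrm{Var}(f')$. Taking an indicator function as a coordinate of $\Phi$, it also covers pointwise bounds on $f'$.

We will use the following form of Lyapunov's convexity theorem (Dvoretzky et al., 1951).

**Lemma 1 (purification)** *Let $\Psi_0,\dots,\Psi_k$ be bounded measurable maps from a measurable set $A\subset[0,1]$ to $\mathbb R^D$. For every measurable $w$ from $A$ to the probability simplex in $\mathbb R^{k+1}$, there is a measurable $\tilde w$ with values in the vertices of the simplex such that $\int_A\sum_i\tilde w_i\Psi_i=\int_A\sum_iw_i\Psi_i$.*

In particular, there is a function $\chi:A\to\{\pm1\}$ with $\int_A\chi=\int_A\chi p=0$. We call it *balanced on $A$*.

## 3. The Interpolation Game and Its Baseline

The inputs $x_1,x_2,\dots$ are drawn independently from $p$, and $y_n=f(x_n)$. Almost surely the sample is *regular*, meaning that its points are distinct, lie in $(0,1)$ and are dense.

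The first $n$ inputs cut $[0,1]$ into $n+1$ cells. Let $\Pi_n$ be the orthogonal projection that averages over these cells. Let $f_n$ interpolate $f$ linearly at $0,x_1,\dots,x_n,1$, so that $f_n'=\Pi_nf'$.

A *learner* is any deterministic rule that computes $\hat y_n$ from the first $n-1$ pairs and $x_n$. It may depend on $p$ and $\mathcal K$. We do not require measurability, and 'almost surely' means outside a null set. If $x_n$ splits the cell $(a,b)$, the loss of Janzing and Schölkopf (2015, Definition 2) is

$$L_n=\omega_n(y_n-\hat y_n)^2,\qquad \omega_n=\frac1{x_n-a}+\frac1{b-x_n}\ \ge 4 .$$

It is convenient to use the unbalanced Haar functions

$$\psi_n=\omega_n^{-1/2}\left(\frac{1_{(a,x_n)}}{x_n-a}-\frac{1_{(x_n,b)}}{b-x_n}\right).$$

The functions $1,\psi_1,\dots,\psi_n$ are an orthonormal basis of the range of $\Pi_n$. For a regular sample, the whole sequence is an orthonormal basis of $L^2[0,1]$. Direct computation gives

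$$\theta_n:=\langle f',\psi_n\rangle=\sqrt{\omega_n}\,\big(y_n-f_{n-1}(x_n)\big).$$

Predicting $\hat y_n$ is therefore the same as predicting $\hat\theta_n:=\sqrt{\omega_n}(\hat y_n-f_{n-1}(x_n))$, and

$$L_n=(\theta_n-\hat\theta_n)^2 .$$

Linear interpolation corresponds to $\hat\theta_n=0$. Its total loss is $\sum_n\theta_n^2=\mathrm{Var}(f')$, which is Lemma 7 of Janzing and Schölkopf (2015). We allow predictions outside $[f(a),f(b)]$, since clipping them can only reduce the loss.

**Definition 2 (gain and safety)** *The gain until step $n$ and the total gain are*

$$G_n=\sum_{k\le n}(\theta_k^2-L_k),\qquad G=\mathrm{Var}(f')-\sum_{k\ge1}L_k .$$

*A learner guarantees $c$ on $\mathcal K$ if, for every $f\in\mathcal K$, we have $G\ge c$ almost surely. It is safe if it guarantees $0$. The minimax gain is the supremum of all $c$ that some learner guarantees.*

## 4. Safe Semi-Supervised Interpolation

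### 4.1 A Safe Method in Causal Direction

Let $g_n$ interpolate $g$ linearly at the endpoints and the first $n$ sampled cause-effect pairs. For both directions we put

$$S_n=\mathrm{Cov}[g_n',p_C],\qquad S_n^{\log}=\mathrm{Cov}[\log g_n',p_C].$$

In causal direction we also put $\pi_n=\langle p,\psi_n\rangle$ and $T_n=\|p-\Pi_np\|^2$. Then

$$S_n-S_{n-1}=\theta_n\pi_n,\qquad T_{n-1}-T_n=\pi_n^2. \tag{2}$$

Under Assumption 1, any covariance seen so far must be cancelled by the part of the slope that is still unseen:

$$\langle f'-f_n',\,p-\Pi_np\rangle=-S_n. \tag{3}$$

The following method exploits this.

**Definition 3 (compensating interpolation)** *Let $F$ be the distribution function of $p$, and let $F_n$ be its linear interpolant. Predict*

$$\hat y_n=f_{n-1}(x_n)+s_{n-1}\big(F(x_n)-F_{n-1}(x_n)\big),\qquad s_n=-\frac{S_n}{2T_n},$$

*with $s_n=0$ if $T_n=0$. Equivalently, $\hat\theta_n=s_{n-1}\pi_n$.*

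With a constant $s$, this is the additive method of Janzing and Schölkopf (2015, Lemma 13). Their heuristic gives $s$ the sign of the observed covariance, whereas Definition 3 gives it the opposite sign.

**Theorem 1 (causal SSL works)** *For every $f\in\mathcal K_1^c$ and every regular sample, compensating interpolation has total gain*

$$G=\sum_{n\ge1}s_{n-1}^2\pi_n^2+2\sum_{n\ge1}T_n(s_n-s_{n-1})^2. \tag{4}$$

*Hence it is safe, and $G>0$ if and only if $S_n\ne0$ for some $n$. If $f'$ and $p$ are both strictly monotone on some common interval, then $G>0$ for every regular sample.*

**Proof** By (3), $S_n^2\le T_n\|f'-f_n'\|^2$. Thus $S_n=-2s_nT_n$ holds even when $T_n=0$, and $T_ns_n^2\to0$. Using (2), the gain in step $n$ is

$$\begin{aligned}
2s_{n-1}\theta_n\pi_n-s_{n-1}^2\pi_n^2
&=4T_{n-1}s_{n-1}^2-4T_ns_ns_{n-1}-s_{n-1}^2\pi_n^2\\
&=s_{n-1}^2\pi_n^2+2T_n(s_n-s_{n-1})^2+2T_{n-1}s_{n-1}^2-2T_ns_n^2 .
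\end{aligned}$$

The last two terms telescope, and $s_0=0$. This gives (4).

If all $S_n$ vanish, then $G=0$. Otherwise the first $n$ with $S_n\ne0$ contributes $2T_ns_n^2>0$. For the last claim, some step splits a cell lying inside the given interval. In that step $\theta_n\pi_n\neq0$, so $S_n$ and $S_{n-1}$ cannot both vanish. ■

Identity (4) is a relative of the sum-of-squares identity for recursive residuals (Brown et al., 1975).

### 4.2 Limits for Arbitrary Learners

Above, the learner gained because the current interpolant contradicted the postulate. The next definition measures how much of such a contradiction can be used.

**Definition 4 (certified distance)** *For $n\ge0$, let $r_n$ be the $L^2$ distance from $f_n'$ to the convex hull of*

$$\{h':\ h\in\mathcal K,\ h(x_j)=y_j\text{ for }j\le n\}.$$

The learner knows $r_n$ after step $n$. The number $r_0$ depends on $\mathcal K$ only. Our main result reads:

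**Theorem 2 (gain in terms of certified distances)** *Let $\mathcal K$ be an integral class.*

*(a) There is a learner with $G\ge\frac14\sup_nr_n^2$ for all $f\in\mathcal K$ and all regular samples.*

*(b) The minimax gain equals $r_0^2$ and is attained. Moreover, if a learner guarantees $c$, then for every $f\in\mathcal K$, almost surely $G_n+r_n^2\ge c$ for all $n$.*

*(c) For every safe learner and every $f\in\mathcal K$, the following holds almost surely: whenever $r_0=\dots=r_n=0$, the learner interpolates linearly in steps $1,\dots,n+1$.*

*(d) The constant in (a) is optimal. For $p(x)=\frac12+x$ and $c>\frac14$, no learner satisfies $G\ge c\sup_nr_n^2$ almost surely for every $f\in\mathcal K_1^c$.*

By (a) and (c), one safe learner gains on every sample with $\sup_nr_n>0$, and every safe learner has zero gain on almost all other samples.

We prove (d) in Appendix B. The other lower bounds rest on the following lemma, proved in Appendix A.

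**Lemma 2 (hiding a mixture)** *Let $\mathcal K$ be an integral class, let $f\in\mathcal K$, and let $z=(z_1,\dots,z_{n+1})$ consist of distinct points of $(0,1)$. Let $Q$ be a finite convex combination of members of $\mathcal K$ that agree with $f$ at $z_1,\dots,z_n$. Put $\rho=\|Q'-f_z'\|$, where $f_z$ interpolates $f$ linearly at $0,z_1,\dots,z_n,1$.*

*For every $\varepsilon>0$ there are a finite set $\mathcal H\subset\mathcal K$, a neighbourhood $\mathcal U$ of $z$, an integer $m$ and a nonempty open set $\mathcal V\subset(0,1)^m$ such that:*

*(i) For $x\in\mathcal U$ and $h\in\mathcal H$, we have $h(x_j)=f(x_j)$ for $j\le n$, and $|h(x_{n+1})-Q(x_{n+1})|\le\varepsilon$.*

*(ii) For every learner and every regular sample that begins in $\mathcal U\times\mathcal V$, some target $h\in\mathcal H$ yields*

$$G\le G_n-L_{n+1}+\rho^2+\varepsilon .$$

**Proof of Theorem 2(a)** Let $q_n$ be the element of least norm in the closed convex hull of the functions $h'-f_n'$, with $h$ as in Definition 4. Then $\|q_n\|=r_n$ and $\Pi_nq_n=0$. Since $f'-f_n'$ belongs to the hull, the projection inequality gives

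$$\langle f',q_n\rangle=\langle f'-f_n',q_n\rangle\ge r_n^2 .$$

Put $R_n=\max_{k\le n}r_k$, $R_{-1}=0$ and $R=\sup_nR_n\le\|f'\|$. Define

$$q=\sum_{n:\,R_n>R_{n-1}}\frac{R_n-R_{n-1}}{2R_n}\,q_n,\qquad\text{so that }\|q\|\le R/2 .$$

The learner predicts $\hat\theta_k=\langle q,\psi_k\rangle$. This uses only available data, because $\langle q_n,\psi_k\rangle=0$ for $n\ge k$. By Parseval's identity,

$$G=2\langle f',q\rangle-\|q\|^2\ \ge\ \sum_n(R_n-R_{n-1})R_n-\frac{R^2}4\ \ge\ \frac{R^2}2-\frac{R^2}4. \qquad ■$$

The use of the running maximum is modelled on the pathwise Doob inequality of Acciaio et al. (2013).

**Proof of Theorem 2(b)** Taking $q=q_0$ above gives $G\ge r_0^2$. The matching upper bound is the case $n=0$ of the second claim, which we now prove.

Suppose the claim fails for some $f$ and $n$. By countability there are $a$ and $\varepsilon>0$ such that

$$W=\{(x_1,\dots,x_{n+1})\text{ distinct}:\ r_n^2<a,\ G_n<c-a-\varepsilon\}$$

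is not null. Since $(0,1)^{n+1}$ has a countable base, there is a $z\in W$ such that every neighbourhood of $z$ meets $W$ in a non-null set. Choose $Q$ with $\rho^2<a$ and apply Lemma 2.

By (i), the first $n$ steps are the same for $f$ and for all $h\in\mathcal H$. By (ii), every regular sample beginning in $(W\cap\mathcal U)\times\mathcal V$ has $G<c$ for some $h\in\mathcal H$. These samples form a non-null set by Fubini's theorem. As $\mathcal H$ is finite, this contradicts the guarantee. ■

**Proof of Theorem 2(c)** Suppose the claim fails, and consider the first deviation from linear interpolation. For some $n$ and $\kappa>0$, the set $W$ of inputs with

$$G_n=0,\qquad r_n=0,\qquad |\hat y_{n+1}-f_n(x_{n+1})|>2\kappa$$

is not null. Choose $z\in W$ as before. Take $\varepsilon\le\kappa/3$ with $\varepsilon^2+\varepsilon<4\kappa^2$, and choose $Q$ with $\rho\le\varepsilon$. Then $\sup|Q-f_z|\le\varepsilon$.

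Apply Lemma 2 and shrink $\mathcal U$ so that $\sup|f_n-f_z|\le\varepsilon$ on it. By (i), every $h\in\mathcal H$ has $|h(x_{n+1})-f_n(x_{n+1})|\le\kappa$ and induces the same prediction $\hat y_{n+1}$ as $f$. Hence $L_{n+1}\ge4\kappa^2$ on $W\cap\mathcal U$. By (ii), on a non-null set of samples some $h\in\mathcal H$ has $G<0$. This contradicts safety. ■

### 4.3 Comparing the Two Directions

We now evaluate the criterion for the classes of Section 2.

**Theorem 3 (when safe SSL is possible)** *For a target in the respective class:*

*(a) for $\mathcal K_1^c$, we have $r_n>0$ if and only if $S_n\neq0$;*

*(b) for $\mathcal K_1^a$, we have $r_n>0$ if and only if $S_n>0$;*

*(c) for $\mathcal K_2^c$, we always have $r_n=0$;*

*(d) for $\mathcal K_2^a$, we have $r_n>0$ if and only if $S_n^{\log}>0$.*

**Proof** (a) If $S_n=0$, then $f_n$ itself lies in the class. Otherwise (3), applied to every $h$ in Definition 4, gives $T_n>0$ and

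$$r_n^2\ge S_n^2/T_n. \tag{5}$$

(b) and (d). Let $(\varphi(x,t),S)$ be $(p(x)/t-1,\ S_n)$ or $((t-p(x))\log t,\ S_n^{\log})$, respectively. We have $f_n=g_n^{-1}$, and corresponding cells on the two axes have equal probability. So, as in (1), $\int\varphi(x,f_n')\,dx=S$.

Suppose $S>0$. Since $\varphi$ is convex in $t$, every $h$ in the class satisfies

$$0=\int\varphi(x,h')\,dx\ \ge\ S+\langle\partial_t\varphi(\cdot,f_n'),\,h'-f_n'\rangle .$$

This strictly separates $f_n'$ from the closed convex hull, so $r_n>0$.

Suppose $S\le0$. Let $\chi$ be balanced on every cell, and define $h_\pm\in\mathcal F$ by

$$h_\pm'=f_n'\,(1\pm t\chi),\qquad 0\le t<1. \tag{6}$$

Both functions fit the data, and their average is $f_n$. Moreover,

$$\int\frac p{h_\pm'}=\frac{1+S_n}{1-t^2},\qquad \int(h_\pm'-p)\log h_\pm'=S_n^{\log}+\frac t2\log\frac{1+t}{1-t}.$$

In case (b), take $t^2=-S_n$, which is less than $1$ because $1+S_n=\int p/f_n'>0$. In case (d), the last summand ranges over $[0,\infty)$. In either case a suitable $t$ puts $h_\pm$ in the class, so $r_n=0$.

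(c) If $S_n^{\log}=0$, then $f_n$ lies in the class. Otherwise $p$ is not uniform. Let $A=\{p>1\}$ if $S_n^{\log}>0$, and $A=\{p<1\}$ if $S_n^{\log}<0$. Use (6) with $\chi$ equal to zero outside $A$ and balanced on the intersection of $A$ with each cell. Then

$$\mathrm{Cov}[\log h_\pm',p]=S_n^{\log}+\tfrac12\log(1-t^2)\int_A(p-1),$$

which vanishes for some $t\in(0,1)$. ■

Under Assumption 1, compensating interpolation thus gains on almost every sample on which a given safe learner gains, in either direction. Its advantage does require unlabelled data:

**Corollary 1 (labels alone give no safe gain)** *A learner that does not depend on $p$, and is safe on $\mathcal K_1^c$ for every $p$, almost surely coincides with linear interpolation.*

**Proof** For uniform $p$ we have $\mathcal K_1^c=\mathcal F$, so all $r_n$ vanish and Theorem 2(c) applies to every target. Each prediction depends on finitely many inputs, whose null sets are the same for all $p$. ■

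In anticausal direction, even the strongest dependence between density and slope may be unusable. If $p_C$ is uniform, then $f'=p$, and the rule $\hat\theta_n=\langle p,\psi_n\rangle$ has zero loss. Yet $S_n=S_n^{\log}=0$ for all $n$, so no safe learner gains anything.

**Remark 1 (approximate postulates and slope bounds)** Causal gains do not need exact orthogonality. If only $|\mathrm{Cov}[f',p]|\le\kappa$ is postulated, the argument for (5) gives $r_n>0$ whenever $|S_n|>\kappa$.

It follows that Theorem 3(c) can fail once the learner is given slope bounds. Let $p$ equal $3/2$ on the left half of $[0,1]$ and $1/2$ on the right half, and add the constraint $|f'-1|\le1/4$ to $\mathcal K_2^c$. Since $|\log t-(t-1)|\le(t-1)^2$ for $t\ge1/2$, all members have $|\mathrm{Cov}[f',p]|\le1/32$. The member with slopes $5/4,3/4,5/4,3/4$ on the four quarters has $S_1=1/24$ at $x_1=1/4$. Hence $r_1>0$ with positive probability.

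The next result, proved in Appendix C, shows that the reversal can be almost total.

**Theorem 4 (almost complete reversal)** *For every $\varepsilon\in(0,1)$ there is a pair $(p_C,g)$ satisfying Assumption 1, where $p_C$ and $g'$ are nonconstant trigonometric polynomials with values in $[1-\varepsilon,1+\varepsilon]$, and an event of probability at least $1-\varepsilon$ on which:*

*(a) in causal direction, compensating interpolation has total loss at most $\varepsilon\,\mathrm{Var}(g')$;*

*(b) in anticausal direction, every learner that is safe on $\mathcal K_1^a$ almost surely has total loss at least $(1-\varepsilon)\,\mathrm{Var}((g^{-1})')$.*

Finally, Theorem 2(b) identifies prior knowledge that restores the expected asymmetry under Assumption 1.

**Corollary 2 (uniform gains)** *Let $p$ be nonuniform, $0<v<1$ and $H\ge2$.*

*(a) On $\mathcal K_1^c\cap\{\mathrm{Var}(f')\ge v,\ f'\le H\}$, the minimax gain is $0$.*

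*(b) On $\mathcal K_1^a\cap\{\mathrm{Var}(f')\ge v,\ f'\le H\}$, if this class is nonempty, the minimax gain is at least $(v\inf p)^2/(H^2\,\mathrm{Var}(p))$.*

*(c) If either of the two added constraints in (b) is dropped, the minimax gain is $0$.*

**Proof** (a) The class contains the functions with slopes $1\pm\sqrt v\,\chi$, where $\chi$ is balanced on $[0,1]$. So $r_0=0$.

(b) Every member satisfies $\langle f'-1,p-1\rangle=\int p\,(f'-1)^2/f'\ge v\inf p/H$. This bound passes to the convex hull, and the Cauchy-Schwarz inequality gives the claim.

(c) Without the variance constraint, the class contains the identity. Without the slope bound, let $A_M$ be an interval of length $2v/M^2$ and put

$$h'=1+M\big(1_{A_M}-|A_M|\big)+t(p-1).$$

For small $|t|$, as $M\to\infty$, $\int p/h'$ tends to $\int p/(1+t(p-1))$. At $t=0$ this limit has value $1$ and derivative $-\mathrm{Var}(p)<0$. So there are $t_M\to0$ with $\int p/h'=1$. The resulting slopes have variance tending to $2v$ and converge weakly to $1$ in $L^2$. Closed convex sets are weakly closed, so $r_0=0$. ■

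## 5. Conclusions

Orthogonality of density and slope is meant to say that neither is informative about the other. As an equation, however, it ties them together, and a learner can use it as soon as the interpolant leaves the closed convex hull of the remaining candidates. For integral classes this is the only source of safe improvement. Under the log-slope postulate alone, it extends the causal impossibility result of Janzing and Schölkopf to all safe learners under the weighted squared loss. Under the slope postulate, it favours the causal direction.

Their theorems on fixed values of $s$ are unaffected. So is the Bayesian argument that unlabelled causes are useless when $p_C$ and $g$ have independent priors. Our results show that uncorrelatedness cannot replace such independence once general learners are admitted.

The lower bounds concern almost sure guarantees. We have not determined what is possible when safety is required only in expectation, nor have we treated the Bayesian surprise loss.

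## Appendix A. Proof of Lemma 2

The adversary switches at random between the components of $Q$ on short intervals, which are then revealed from left to right. This violates the constraints slightly. Each violation is repaired to the right of where it arose, so the repair gives nothing away in advance.

Write $Q=\sum_{i=0}^k\lambda_ih_i$ with all $\lambda_i>0$. We may assume $h_0=f$, because mixing in $f$ with a small weight changes $Q$ and $\rho$ arbitrarily little. Let $M$ bound all $h_i'$, and put $\sigma^2=\sum_i\lambda_i\|h_i'-Q'\|^2$. Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $M$.

Define the vectors

$$\Psi_i(x)=\Big(\Phi(x,h_i'(x)),\ h_i'(x),\ h_i'(x)^2,\ \big(h_i'(x)1_{x<z_j}\big)_{j\le n+1}\Big)\in\mathbb R^D,$$

and put $\Lambda w=\int\sum_iw_i\Psi_i$ for bounded measurable $w:[0,1]\to\mathbb R^{k+1}$. Call $w$ a *weight* if it takes values in the simplex, and *pure* if it takes values in the vertices. We regard $\lambda$ as a constant weight.

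A pure weight with $\Lambda w=\Lambda\lambda$ defines a function $h(x)=\int_0^x\sum_iw_ih_i'$. Since $B$ is convex,

$$h\in\mathcal K,\qquad h(z_j)=Q(z_j)\ \ (j\le n+1),\qquad \|h'\|^2=\|Q'\|^2+\sigma^2. \tag{7}$$

A *perturbation on $A$* is a bounded measurable $v$ that vanishes outside $A$ and has $\sum_iv_i=0$. The vectors $\Lambda v$ form a subspace $\operatorname{ran}(A)\subset\mathbb R^D$. By choosing preimages of a basis, we can realize each $\xi\in\operatorname{ran}(A)$ by a perturbation on $A$ that is linear in $\xi$ and has supremum norm at most a constant times $|\xi|$.

*Step 1: freezing the target near $z$.* Let $U_\delta$ be the $\delta$-neighbourhood of $\{z_1,\dots,z_{n+1}\}$. As $\delta\downarrow0$, the spaces $\operatorname{ran}(U_\delta^c)$ increase, and their union is dense in $\operatorname{ran}([0,1])$. By finite dimension, $\operatorname{ran}(U_{\delta_0}^c)=\operatorname{ran}([0,1])$ for some $\delta_0>0$.

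For $\delta<\delta_0$, replace $\lambda$ on $U=U_\delta$ by the vertex that selects $h_0$. This changes the value of $\Lambda$ by $O(\delta)$, which we cancel by a perturbation on $U_{\delta_0}^c$ of size $O(\delta)$. For small $\delta$ we obtain a weight $\mu$ that selects $h_0$ on $U$, with

$$\Lambda\mu=\Lambda\lambda,\qquad |U|\le\eta,\qquad \mu_i\ge(1-\eta)\lambda_i\ \text{ outside }U .$$

*Step 2: reserving room for repairs.* Cut $[0,1]\setminus U$ into finitely many intervals $J_1,J_2,\dots$, called blocks, ordered from left to right and of length at most $\eta/D$. Call $J_l$ *reserved* if

$$\operatorname{ran}(J_l)\not\subset\sum_{l'>l}\operatorname{ran}(J_{l'}),$$

and *free* otherwise. Going from right to left, each reserved block raises the dimension of the sum. There are therefore at most $D$ reserved blocks, of total length at most $\eta$.

By induction from the right, the space of a free block $J_l$ lies in the sum of the spaces of the reserved blocks to its right. Fix a linear map $A_l$ that assigns to each $\xi\in\operatorname{ran}(J_l)$ a perturbation on these reserved blocks with $\Lambda A_l\xi=\xi$.

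*Step 3: the random target.* Cut each free block into $N$ equal *pieces*. For each piece $I$, independently draw an index $i(I)$ whose law is the average of $\mu$ over $I$. Let $w$ select $h_{i(I)}$ on $I$, and $h_0$ on $U$.

The error of a free block is

$$\xi_l=\Lambda\big((w-\mu)1_{J_l}\big)\in\operatorname{ran}(J_l).$$

As $N\to\infty$ its mean tends to zero, because the piecewise averages of $\mu$ converge to $\mu$ in $L^1$. Its variance is $O(1/N)$. So for large $N$ there is an event $\Omega$ of probability at least $1-\eta$ on which $\mu-\sum_lA_l\xi_l$ takes values in the simplex on all reserved blocks.

On $\Omega$, define $w$ on each reserved block by applying Lemma 1 to this weight on that block. The weight there depends only on the indices drawn to the left of the block, and we choose its purification as a function of those indices.

Now $w$ is pure and $\Lambda w=\Lambda\lambda$, so (7) holds. Let $\mathcal H$ be the finite set of targets obtained on $\Omega$. They have two further properties:

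* They coincide on $U$, since there $h'=f'$ and $h(z_j)=Q(z_j)$. For a small enough $\mathcal U$, this also gives (i).
* For every piece $I$, the restriction of $h$ to $[0,\inf I]$ is determined by the indices of the pieces to the left of $I$.

*Step 4: the learner's loss.* Let $t_1<\dots<t_m$ be the nonzero endpoints of the pieces. Put $\mathcal V=\prod_j(t_j-\tau,t_j)$ for a small $\tau>0$, and take $\mathcal U\subset U^{n+1}$. Fix a learner and a regular sample beginning in $\mathcal U\times\mathcal V$.

Consider a piece $I$. Let $x<x'$ be the inputs assigned to its two endpoints, with $x=0$ if $I$ starts at $0$. The loss in the step with input $x'$ and prediction $\hat y$ is at least

$$(x'-x)\left(\frac{h(x')-h(x)}{x'-x}-\hat a_I\right)^2,$$

where $\hat a_I$ is $(\hat y-h(x))/(x'-x)$ clipped to $[0,M]$.

All earlier inputs lie in $U$ or to the left of $I$. So on $\Omega$, the number $\hat a_I$ is a function of the indices to the left of $I$. Extend it to all outcomes as a function of those indices, using the value $0$ where it is undefined. It is then independent of $i(I)$.

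Let $a_i^I$ be the average of $h_i'$ over $I$. For small $\tau$, uniformly in the learner, the losses of these steps sum on $\Omega$ to at least $Z-\eta$, where

$$Z=\sum_I|I|\,\big(a^I_{i(I)}-\hat a_I\big)^2\le M^2 .$$

By independence and the lower bound on $\mu$,

$$\mathbf E[Z]\ge(1-\eta)\sum_I|I|\,\min_a\sum_i\lambda_i(a_i^I-a)^2 .$$

As $N\to\infty$, the sum over $I$ tends to the integral of $\sum_i\lambda_i(h_i'-Q')^2$ over the free blocks. This integral is at least $\sigma^2-2\eta M^2$. Choosing first $N$ and then $\tau$, both independently of the learner, we get $\mathbf E[Z]\ge\sigma^2-O(\eta)$. Since $Z\le M^2$ and $\Omega$ has probability at least $1-\eta$, some outcome in $\Omega$ has $Z\ge\sigma^2-O(\eta)$.

For the corresponding target, (7) gives

$$G=G_n+\|h'\|^2-\|f_n'\|^2-\sum_{j>n}L_j\ \le\ G_n-L_{n+1}+\|Q'\|^2-\|f_n'\|^2+O(\eta).$$

The difference $\|Q'\|^2-\|f_n'\|^2$ is continuous in the inputs and equals $\rho^2$ at $z$. Taking $\eta$ and then $\mathcal U$ small proves (ii). ■

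## Appendix B. Proof of Theorem 2(d)

We encode into the target a classical near-extremal martingale for Doob's inequality.

Let $j$ be uniform on $\{1,\dots,K\}$, and let $\zeta$ be an independent uniform sign. Reveal first $\zeta$, then whether $j=K$, then whether $j=K-1$, and so on. The conditional expectations of $\zeta j^{-1/2}$ form a martingale $0=M_0,M_1,\dots,M_N$ with

$$\max_n|M_n|\ \ge\ \frac1j\sum_{i\le j}i^{-1/2}\ \ge\ 2j^{-1/2}-2j^{-1}.$$

Since $\sum j^{-1}$ diverges, for any $\varepsilon\in(0,1)$ we can choose $K$ with $\mathbf E[\max_nM_n^2]\ge(4-\varepsilon)\mathbf E[M_N^2]$.

Choose distinct points $z_1,\dots,z_N$, and mark the quantities belonging to these inputs by a star. If the points are close enough to $0$, then $T_N^*\ge(1-\varepsilon)T_0$. As $p$ is strictly increasing, all $\pi_n^*$ are nonzero. For each of the finitely many outcomes put

$$v=\sum_{n=1}^N\frac{M_n-M_{n-1}}{\pi_n^*}\,\psi_n^*-\frac{M_N}{T_N^*}\,(p-\Pi_N^*p).$$

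Then $\langle v,1\rangle=\langle v,p\rangle=0$. Rescale the martingale so that $|v|\le1/2$ for all outcomes.

Next we flatten $v$ near the $z_n$. The $N+1$ cell indicators and $p$ are linearly independent outside a fixed small neighbourhood of these points. We can therefore set $v$ to zero within distance $\delta$ of the $z_n$, and restore its inner products with these $N+2$ functions by a correction of supremum norm $O(\delta)$ outside the fixed neighbourhood. Call the result $v_\delta$.

For small $\delta$, the slope $1+v_\delta$ defines a target $f\in\mathcal K_1^c$. The value $f(z_n)$ does not depend on $\delta$ and is a function of $M_1,\dots,M_n$. If $|x_n-z_n|<\delta$, then $y_n=f(z_n)+x_n-z_n$.

Suppose a learner achieves $G\ge c\sup_nr_n^2$ almost surely for every target, with $c>0$. Fix a regular sample with $|x_n-z_n|<\delta$ for $n\le N$ on which this inequality holds for all of our finitely many targets. Then $\hat\theta_n$ is a function of $M_1,\dots,M_{n-1}$. As $\delta\to0$,

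$$\theta_n=\frac{M_n-M_{n-1}}{\pi_n^*}+o(1),\qquad S_n=M_n+o(1).$$

The expected loss in step $n$ is at least the expected conditional variance of $\theta_n$ given $M_1,\dots,M_{n-1}$. Hence

$$\mathbf E[G]\le\mathbf E\|v\|^2-\sum_{n=1}^N\frac{\mathbf E[(M_n-M_{n-1})^2]}{(\pi_n^*)^2}+o(1)=\frac{\mathbf E[M_N^2]}{T_N^*}+o(1).$$

On the other hand, (5) and $T_n\le T_0$ give $\mathbf E[G]\ge c\,\mathbf E[\max_nM_n^2]/T_0-o(1)$. Letting $\delta\to0$ yields $c(4-\varepsilon)(1-\varepsilon)\le1$. Since $\varepsilon$ is arbitrary, $c\le1/4$. ■

## Appendix C. Proof of Theorem 4

We arrange that $(T_n,-S_n)$ follows, up to scaling, the graph of a function that nearly attains equality in Hardy's inequality.

*The profile.* There are a continuous piecewise linear function $u$ on $[0,1]$, zero at the endpoints and positive between them, and a $\delta>0$ such that

$$\int_0^1u'^2=1,\qquad \frac14\int_\delta^1\frac{u(t)^2}{t^2}\,dt>1-\varepsilon,\qquad \int_0^\delta u'^2<\frac\varepsilon{12}. \tag{8}$$

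To see this, start from $u(t)=\sqrt t\,\phi(\log t)$, with $\phi\ge0$ smooth and compactly supported in $(-\infty,0)$. Then $\int u'^2=\int\phi'^2+\frac14\int\phi^2$ and $\int u^2/t^2=\int\phi^2$. Stretching $\phi$ makes $\int\phi'^2$ negligible. Add a small multiple of $t(1-t)$, interpolate on a fine grid, normalize, and take $\delta$ small.

Let $1=t_0>t_1>\dots>t_m=0$ be the knots of $u$. Put

$$b_k=\sqrt{t_{k-1}-t_k},\qquad a_k=\frac{u(t_{k-1})-u(t_k)}{b_k},\qquad e_k(x)=\sqrt2\sin(2\pi\nu_kx),$$

with integers $\nu_1<\dots<\nu_m$ to be chosen. Define

$$p_C=1+\alpha\sum_kb_ke_k,\qquad g'=1+\alpha\sum_ka_ke_k .$$

Fix $\alpha>0$ so small that both functions stay within $\min(\varepsilon,1/2)$ of $1$ for all choices of frequencies. Assumption 1 holds because $\sum_ka_kb_k=u(1)-u(0)=0$. Also $\mathrm{Var}(g')=\mathrm{Var}(p_C)=\alpha^2$.

*The frequencies.* Here $\Pi_n$ refers to the cause axis, and $\Delta_n$ is the largest cell length. On any interval, $e_k$ has integral at most $\sqrt2/(\pi\nu_k)$ and mean at most $\sqrt2$ in absolute value. Together with $|e_k'|\le9\nu_k$, this gives

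$$\|\Pi_ne_k\|^2\le\frac{n+1}{\nu_k},\qquad \|e_k-\Pi_ne_k\|\le9\nu_k\Delta_n .$$

Moreover, $\Delta_n\to0$ in probability, uniformly over densities with values in $[1/2,3/2]$, and $\Pi_1e_1\neq0$ for all but finitely many first inputs.

Let $\eta>0$ be small. We choose $n_0,\nu_1,\gamma,n_1,\nu_2,n_2,\dots,\nu_m,n_m$ in this order, with $\gamma\in(0,1]$ and the $n_k$ increasing. By the preceding facts we can ensure that, for every density with values in $[1/2,3/2]$, the following hold jointly with probability at least $1-\varepsilon$:

$$\begin{gathered}
\Delta_{n_0}\le\eta^2,\qquad \|\Pi_{n_0}e_1\|\le\eta,\qquad \|\Pi_1e_1\|^2\ge\gamma,\\
\|e_k-\Pi_{n_k}e_k\|\le\eta\ \ (k\ge1),\qquad \|\Pi_{n_{k-1}}e_k\|\le\eta\gamma\ \ (k\ge2).
\end{gathered}\tag{9}$$

We work on this event. Constants in $O(\eta)$ depend only on $u$, its knots and $\delta$.

*The trajectory.* Let $n_{k-1}\le n\le n_k$, or $0\le n\le n_1$ if $k=1$. Up to errors of norm at most $\eta$, the projection $\Pi_n$ fixes $e_j$ for $j<k$ and annihilates $e_j$ for $j>k$. With $\tau=t_k+b_k^2\|e_k-\Pi_ne_k\|^2$, and using (3), we obtain

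$$\frac{T_n}{\alpha^2}=\tau+O(\eta),\qquad -\frac{S_n}{\alpha^2}=u(\tau)+O(\eta),\qquad \frac{\|g'-g_n'\|^2}{\alpha^2}=\int_0^\tau u'^2+O(\eta). \tag{10}$$

Since $u'$ is bounded, we may replace $\tau$ by $\tau_n:=T_n/\alpha^2$.

The sequence $\tau_n$ decreases from $\tau_0=1$ to $\tau_{n_m}=O(\eta)$. Its steps $\pi_n^2/\alpha^2$ are $O(\eta^2)$. For $n\le n_0$ this follows directly from (9), and for $n>n_0$ from $|\langle e_k,\psi_n\rangle|\le\sqrt{2\Delta_{n_0}}$. Let $N\le n_m$ be the first index with $\tau_N\le\delta$.

*Causal direction.* By (4) and (10),

$$\frac G{\alpha^2}\ \ge\ \sum_{n=1}^N\frac{(u(\tau_{n-1})+O(\eta))^2}{4\tau_{n-1}^2}\,(\tau_{n-1}-\tau_n)\ \ge\ \frac14\int_\delta^1\frac{u(t)^2}{t^2}\,dt-O(\eta).$$

By (8), this exceeds $1-\varepsilon$ for small $\eta$, which proves (a).

*Anticausal direction.* We claim that $S_n\le0$ for all $n<N$. We have $S_0=0$. For $1\le n\le n_1$, the bounds (9) and $a_1b_1=-u(t_1)$ give

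$$S_n/\alpha^2=a_1b_1\|\Pi_ne_1\|^2+O(\eta\gamma)\le\gamma\big(-u(t_1)+O(\eta)\big)<0 .$$

For $n_1<n<N$ we have $\delta<\tau_n\le t_1+O(\eta)$. On this range $u$ is bounded away from zero, so (10) gives $S_n<0$.

By Theorems 3(b) and 2(c), a safe anticausal learner almost surely interpolates linearly in steps $1,\dots,N$. With $f=g^{-1}$, its total loss is therefore at least $\mathrm{Var}(f')-\|f'-f_N'\|^2$. Changing variables and using (8) and (10), we get, for small $\eta$,

$$\|f'-f_N'\|^2=\int\frac{(g'-g_N')^2}{g'\,g_N'^2}\le8\|g'-g_N'\|^2\le\tfrac23\varepsilon\alpha^2,\qquad \mathrm{Var}(f')=\int\frac{(g'-1)^2}{g'}\ge\tfrac23\alpha^2 .$$

This proves (b). ■
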